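# Thrifty Towers: Temporal Depth versus Propositions in Computation Tree Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** CTL satisfiability is known to be EXP-complete at temporal depth two, and also with one proposition. We determine how far these restrictions can be combined. At depth two, $\log\log n+O(1)$ propositions suffice for EXP-completeness, where $n$ is the formula length. At each fixed depth $k\ge2$, the problem is EXP-hard, PSPACE-hard and NP-hard with $\log^{(j)}n+O(1)$ propositions for $j=2k-2$, $2k-1$ and $2k$, respectively. These thresholds are optimal up to the additive constant, unless the respective class admits a subexponential simulation in space, nondeterministic time or deterministic time. Unconditionally, the worst-case minimal model size at depth $k\ge 2$ with $v$ propositions is a tower of $2k$ exponentials topped by $v\pm O(1)$. With one proposition, satisfiability passes from P to EXP-complete at depth $\frac12\log^*n\pm O(1)$. The operator sets $\{\mathsf{AU}\}$, $\{\mathsf{AR}\}$ and $\{\mathsf{AG},\mathsf{AF}\}$ each suffice for these results. For $\{\mathsf{AG},\mathsf{AX}\}$, the tower has only half the height.

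## 1 Introduction

**Background.** The satisfiability problem of CTL is EXP-complete [FL79, EH85], and two syntactic restrictions are known to leave this unchanged. Lück [Lüc15] showed that temporal depth two suffices for every operator set containing $\mathsf{AU}$, $\mathsf{AR}$, $\{\mathsf{AG},\mathsf{AF}\}$ or $\{\mathsf{AG},\mathsf{AX}\}$, whereas depth one is NP-complete. For these sets he also proved exponential lower bounds on the size of models and on their *extent*, which measures how many worlds one path can visit. Rybakov and Shkatov [RS18] showed that a single proposition suffices.

Each result spends the resource that the other saves. Lück's reductions use a proposition for every tape cell and symbol. The translation of Rybakov and Shkatov raises the depth linearly in the number of eliminated propositions. Some trade-off is unavoidable, since constant bounds on both resources leave only finitely many formulas up to equivalence; see Halpern [Hal95] for modal logic and Demri and Schnoebelen [DS02] for LTL.

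The closest quantitative result concerns the modal logic K. Achilleos, Lampis and Mitsou [ALM12] bounded the number of its types by a tower with one exponential per level of depth. With an encoding in the style of Frick and Grohe [FG04], they proved NP-hardness for one proposition and depth $\log^*n+O(1)$. Such encodings save one logarithm in the number of propositions for each *additional* level. Applied to Lück's reductions, they give nothing at depth two.

**Contribution.** We show that a level of temporal depth in CTL is worth exactly two exponentials. The reason is that $\mathsf{EG}$, and $\mathsf{EU}$ in its left argument, do not distribute over disjunction. Hence $v$ propositions yield doubly exponentially many independent formulas of depth one.

The main construction (Theorem 3) stores the configurations of an alternating machine in the truth values of these formulas. The semantics of the operators carries the stored bits from one world to the next, so no further level is needed to copy them. This gives EXP-completeness at depth two with $\log\log n+O(1)$ propositions. Applied to the generalized reachability games of Fijalkow and Horn [FH10], the same construction gives PSPACE-hardness with $\log\log\log n+O(1)$ propositions.

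We extend these bounds to every depth $k\ge2$ and prove matching upper bounds on model size and extent (Theorem 15). The upper bounds yield algorithms that make the hardness thresholds conditionally optimal (Theorem 16). For one proposition, the threshold is unconditional (Theorem 17).

Lück's four operator sets have the same complexity and optimal model measures from depth two on, but counting propositions separates them. At depth two with $2\log n$ propositions, $\{\mathsf{AG},\mathsf{AX}\}$ is PSPACE-complete and the other three are EXP-complete. Our lower bounds for $\{\mathsf{AG},\mathsf{AX}\}$ are adaptations of known techniques and are included for this comparison.

Section 2 fixes notation. Section 3 contains the lower bounds at depth two, and Section 4 trades propositions for additional depth. Section 5 proves the upper bounds. Section 6 assembles the classification.

## 2 Preliminaries

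Let $[n]=\{1,\dots,n\}$ and $\log x=\lceil\log_2\max(x,2)\rceil$, and let $\log^{(j)}$ be the $j$-fold iterate of $\log$. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The least $j$ with $n\le\exp_j(1)$ is $\log^*n$.

### Complexity theory

Hardness refers to polynomial-time many-one reductions. Alternating polynomial space equals EXP, and alternating time $t$ can be simulated in space polynomial in $t$ [CKS81]. Truth of closed prenex quantified Boolean formulas (qbfs) with a CNF matrix is PSPACE-complete [SM73].

### Fragments and models

For $T\subseteq\{\mathsf{AX},\mathsf{AF},\mathsf{AG},\mathsf{AU},\mathsf{AR}\}$, let $\mathcal B(T)$ consist of the CTL formulas over $\land,\lor,\neg$ that use only operators from $T$ and their duals. The duals are $\mathsf{EX},\mathsf{EG},\mathsf{EF},\mathsf{ER},\mathsf{EU}$, in this order. The *depth* of a formula is its nesting depth of temporal operators, and $\mathcal B_k(T)$ is the restriction to depth at most $k$. The length $|\varphi|$ counts symbols. The constants $\top$ and $\bot$ are abbreviations using a proposition that occurs anyway.

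The *basic* sets are $\{\mathsf{AU}\}$, $\{\mathsf{AR}\}$, $\{\mathsf{AG},\mathsf{AF}\}$ and $\{\mathsf{AG},\mathsf{AX}\}$. A set $T$ is *hard* if it contains a basic set, and *strong* if it contains one of the first three. The only hard set that is not strong is $\{\mathsf{AG},\mathsf{AX}\}$. The *rate* of a hard set is

$$\rho=\begin{cases}2&\text{if $T$ is strong,}\\ 1&\text{if }T=\{\mathsf{AG},\mathsf{AX}\}.\end{cases}$$

Without increase in depth, $\mathsf{AU}$ defines $\mathsf{EG}$, and $\mathsf{AR}$ defines $\mathsf{AG}$.

Kripke structures are serial. In a *model* of $\varphi$, the root satisfies $\varphi$ and every world is reachable from the root. The *size* of a model is its number of worlds. Its *extent* is the largest number of distinct worlds on a path, minus one [Lüc15]. A *sink* is a world whose only successor is itself.

We use the following standard facts. CTL is invariant under bisimulation. Satisfiable formulas have finite models, and satisfiability is in EXP [EH85]. Model checking is in P [CES86].

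### Colors and chains

A family of $q$ *colors* is represented by $q$ mutually exclusive conjunctions of literals over $\log q$ propositions. A set of colors also stands for its disjunction.

To obtain $q$ *chains*, put $\ell=\log q$ and take colors $s$ and $g_{j,\beta}$ for $j\in[\ell]$ and $\beta\in\{0,1\}$. For $i\in[q]$, let $S_i$ consist of the colors $g_{j,\beta}$ such that $\beta$ is the $j$-th bit of $i-1$. Chain $i$ is a path of $\ell$ worlds carrying the $\ell$ colors of $S_i$, followed by a sink of color $s$. No $S_i$ contains another. Hence chain $i$ is the only chain that reaches its sink through colors of $S_i$. Only $\log\log q+O(1)$ propositions are needed.

The three strong basic sets are treated together by means of the abbreviation

$$\langle\psi\triangleright\chi\rangle=\begin{cases}\mathsf E[\psi\,\mathsf U\,\chi]&\text{if }T=\{\mathsf{AR}\},\\ \mathsf{EG}(\psi\lor\chi)&\text{otherwise.}\end{cases}$$

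It is monotone in $\psi$, and the following properties are immediate.

- **(P1)** If $w\models\psi$ and a successor of $w$ satisfies $\langle\psi\triangleright\chi\rangle$, then so does $w$.
- **(P2)** If $w\models\langle\psi\triangleright\chi\rangle$, then $w$ starts a *witness*. This is a path through $\psi$-worlds to a first $\chi$-world or, only in the $\mathsf{EG}$ version, an infinite path of $\psi$-worlds.
- **(P3)** Suppose that the $\chi$-worlds of a structure are closed under successors and that no infinite path consists of $\psi$-worlds. Then $\langle\psi\triangleright\chi\rangle$ and $\mathsf E[\psi\,\mathsf U\,\chi]$ agree in that structure.

## 3 Lower bounds at depth two

### 3.1 Games

**Definition 1.** A *game* $G$ of *width* $m$ consists of a start position $x_0\in\{0,1\}^m$ and propositional formulas $\delta_0(x,y)$, $\delta_1(x,y)$, $\mathrm{fin}(x)$ and $K_1(x),\dots,K_q(x)$ over $m$-bit positions, where $q\ge0$.

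In a position $x$ that does not satisfy $\mathrm{fin}$, Adam names a bit $b$ and Eve moves to a position $y$ with $\delta_b(x,y)$. She loses if there is none. A play ends when it reaches a *final* position, one satisfying $\mathrm{fin}$. Eve then wins if every *target* $K_j$ holds in some position of the play.

We only consider games without infinite plays. The number $\|G\|$ is $m$ plus the total length of the formulas.

A rooted structure *guides* Eve if she has a winning strategy of the following form. Some worlds $w$ are assigned a position $\mathrm{pos}(w)$, and the root is assigned $x_0$. Eve remembers one world, initially the root. When Adam names $b$, she replaces her world $w$ by a world $w\cdot b$ and moves to $\mathrm{pos}(w\cdot b)$. The world $w\cdot b$ must be reachable from $w$ and depend only on $w$ and $b$.

We need three kinds of games.

*Machine games.* Take an alternating polynomial-space machine and an input. We may assume that all computations halt and that every non-halting configuration has two successors. The positions encode configurations, the accepting ones are final, and the rejecting ones allow no move. If $x$ is universal, then $\delta_b(x,y)$ says that $y$ is its $b$-th successor. If $x$ is existential, it says that $y$ is some successor. There are no targets. The game is computable in polynomial time, and Eve wins if and only if the machine accepts.

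*Counter games.* The start is $0^m$, the final position is $1^m$, and there are no targets. Both $\delta_0$ and $\delta_1$ are the formula

$$\mathrm{inc}(x,y)=(y_1\leftrightarrow\neg x_1)\land\bigwedge_{i<m}\big((y_{i+1}\leftrightarrow\neg x_{i+1})\leftrightarrow(x_i\land\neg y_i)\big),$$

which has length $O(m)$ and says that $y=x+1 \bmod 2^m$.

*Qbf games* [FH10]. For a qbf $\psi$ with prefix $Q_1\xi_1\cdots Q_n\xi_n$, the positions are the pairs $(t,\beta)$ with $0\le t\le n$ and $\beta\in\{0,1\}$. The start is $(0,0)$, and the positions with $t=n$ are final. After Adam names $b$ in $(t,\beta)$, Eve may move to $(t+1,\beta')$ if $Q_{t+1}=\exists$ or $\beta'=b$. Each clause gives a target, consisting of the pairs $(t,\beta)$ such that $\xi_t=\beta$ satisfies the clause. Eve wins if and only if $\psi$ is true. The width is $\log n+O(1)$, and $\|G\|=O(|\psi|\log n)$.

Let $\mathrm{copy}_m$ be the true qbf $\forall\xi_1\cdots\forall\xi_m\exists\xi_{m+1}\cdots\exists\xi_{2m}\bigwedge_{i\le m}(\xi_i\leftrightarrow\xi_{m+i})$, written with $2m$ clauses.

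**Lemma 2.** A structure that guides Eve in the counter game of width $m+1$ has extent at least $2^m$. A structure that guides her in the game of $\mathrm{copy}_m$ has size at least $2^m$.

*Proof.* In the counter game, the worlds remembered during a play lie on one path and have $2^{m+1}$ distinct positions.

In the other game, let Adam name $0$ in each of the last $m$ rounds. Eve's last $m$ moves then depend only on the world she remembers after round $m$. They must reproduce Adam's first $m$ bits, so different choices of these bits lead to different worlds. ∎

### 3.2 Strong fragments

Lück's reduction for $\{\mathsf{AG},\mathsf{AF}\}$ uses pending eventualities to preserve the propositions that describe the tape [Lüc15, Section 3.5]. In the next construction, the temporal formulas are themselves the storage.

**Theorem 3.** Let $T$ be a strong basic set. From a game $G$ of width $m$ one can compute in polynomial time a formula $\varphi_G\in\mathcal B_2(T)$, of length $O(\|G\|\log^2m)$ and with $\log\log m+O(1)$ propositions, such that

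1. every model of $\varphi_G$ guides Eve, and
2. $\varphi_G$ is satisfiable if Eve wins $G$.

*Proof.* The *main colors* are $c_{r,b}$, with *phase* $r\in\mathbb Z_3$ and $b\in\{0,1,*\}$. Let $M$ be the set of main colors. The index $b$ records Adam's last bit. The value $*$ is for the root, and we put $\delta_*=\top$. We also use colors $d_0,d_1,d_2,f$, and the colors of $6m$ chains indexed by $(r,i,\beta)\in\mathbb Z_3\times[m]\times\{0,1\}$.

There are three *registers* $Z_0,Z_1,Z_2$. Let $C_r$ be the set of main colors of phase $r$ or $r+1$, and define

$$z_{r,i,\beta}=\langle C_r\lor S_{r,i,\beta}\triangleright s\rangle,\qquad Z_r=(z_{r,1,1},\dots,z_{r,m,1}),\qquad \mathrm{ok}_r=\bigwedge_{i\in[m]}(z_{r,i,0}\leftrightarrow\neg z_{r,i,1}).$$

A world of phase $r$ will hold the current position in $Z_r$ and the previous position in $Z_{r-1}$.

For $c=c_{r,b}$, let

$$\mathrm{go}_{r,b}=\neg\langle c\triangleright d_{r+1}\rangle\land\bigwedge_{b'\in\{0,1\}}\langle c\lor c_{r+1,b'}\triangleright d_{r+1}\rangle,$$

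$$\mu_{r,b}=\mathrm{ok}_{r-1}\land\mathrm{ok}_r\land\delta_b(Z_{r-1},Z_r)\land\big(\mathrm{fin}(Z_r)\to\langle c\triangleright f\rangle\big)\land\big(\neg\mathrm{fin}(Z_r)\to\mathrm{go}_{r,b}\big).$$

The local conditions and the missing of a target are expressed by

$$\Phi=\bigwedge_{r,b}(c_{r,b}\to\mu_{r,b})\land\bigwedge_{e\in\{d_0,d_1,d_2,f\}}(e\to\langle\bot\triangleright e\rangle),\qquad \mathrm{miss}_j=\bigvee_{r,b}\big(c_{r,b}\land\neg K_j(Z_r)\big).$$

All these formulas have depth at most one. Let $\Box\Phi$ be $\mathsf A[\Phi\,\mathsf U\,(\Phi\land\neg M)]$ if $T=\{\mathsf{AU}\}$, and $\mathsf{AG}\Phi$ otherwise. Finally, put

$$\varphi_G=c_{0,*}\land(Z_0=x_0)\land\Box\Phi\land\bigwedge_{j\in[q]}\neg\langle\mathrm{miss}_j\triangleright f\rangle .$$

There are $O(\log m)$ colors, and each $z_{r,i,\beta}$ has length $O(\log^2m)$. This gives the stated bounds. The next two lemmas prove (1) and (2). ∎

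**Lemma 4.** Every model of $\varphi_G$ guides Eve.

*Proof.* Call a world *active* if it ends a path from the root on which all worlds have main colors. In both versions, $\Box\Phi$ makes $\Phi$ true in all active worlds and their successors. For an active world $w$ of phase $r$, let $\mathrm{pos}(w)$ be the value of $Z_r$ in $w$. We first show:

$(\ast)$ If $w\to u$ is an edge between active worlds with colors in $C_r$, then $Z_r$ has the same value in both.

By (P1), every $z_{r,i,\beta}$ true in $u$ is true in $w$. Both worlds satisfy $\mathrm{ok}_r$, so each satisfies exactly one of $z_{r,i,0}$ and $z_{r,i,1}$. This proves $(\ast)$.

Let $w$ be active, with color $c=c_{r,b}$ and a non-final position, and let Adam name $b'$. Take a witness of $\langle c\lor c_{r+1,b'}\triangleright d_{r+1}\rangle$ from $w$. Since $w\not\models\langle c\triangleright d_{r+1}\rangle$, the witness cannot have color $c$ forever. Let $u$ be its first world of another color. Then $u\models\Phi$.

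If $u$ had color $d_{r+1}$, it would satisfy $\langle\bot\triangleright d_{r+1}\rangle$. Monotonicity and (P1) would then give $w\models\langle c\triangleright d_{r+1}\rangle$. So $u$ has color $c_{r+1,b'}$ and is active. Put $w\cdot b'=u$. By $(\ast)$, the register $Z_r$ is constant on the segment from $w$ to $u$. Hence the worlds before $u$ have position $\mathrm{pos}(w)$, and $\mu_{r+1,b'}$ gives $\delta_{b'}(\mathrm{pos}(w),\mathrm{pos}(u))$.

Eve thus always has a legal move, and every play ends in a final position. Suppose that a play misses the target $K_j$. Let $w$ be the last remembered world and $c$ its color. The segments used in the play form a path of $\mathrm{miss}_j$-worlds from the root to $w$.

Take a witness of $\langle c\triangleright f\rangle$ from $w$. By $(\ast)$, its worlds of color $c$ have position $\mathrm{pos}(w)$, so they satisfy $\mathrm{miss}_j$. If it ends in a world of color $f$, that world satisfies $\langle\bot\triangleright f\rangle$. In both cases of (P2) we obtain $w\models\langle\mathrm{miss}_j\triangleright f\rangle$. By (P1), the root satisfies this formula too, which contradicts $\varphi_G$. ∎

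**Lemma 5.** If Eve wins $G$, then $\varphi_G$ is satisfiable.

*Proof.* The plays of a winning strategy form a finite binary tree. For a node $u$, let $x(u)$ be its position and $x^-(u)$ the position of its parent. For the root, put $x^-(u)=x_0$. The root gets color $c_{0,*}$. A node at depth $t\ge1$, entered after Adam named $b$, gets color $c_{t\bmod 3,\,b}$.

Add the $6m$ chains and four sinks of colors $d_0,d_1,d_2,f$. Besides the edges to its children, a node $u$ of phase $r$ gets edges to

- the start of the chains $(r,i,x(u)_i)$ and $(r-1,i,x^-(u)_i)$ for all $i\in[m]$,
- the sink $d_r$, and
- the sink $f$, if $u$ is a leaf.

Every infinite path reaches a sink. By (P3), all formulas $\langle\cdot\triangleright\cdot\rangle$ in $\varphi_G$ may therefore be read as $\mathsf{EU}$-formulas.

Let $u$ have phase $r$. A witness of $z_{r,i,\beta}$ must enter the chain $(r,i,\beta)$ from $u$ or from a child of $u$, since phase $r+2$ does not occur in $C_r$. Such an edge exists exactly when $\beta=x(u)_i$. A witness of $z_{r-1,i,\beta}$ must enter the chain $(r-1,i,\beta)$ directly from $u$, since phase $r+1$ does not occur in $C_{r-1}$. Thus $u$ satisfies $\mathrm{ok}_r$ and $\mathrm{ok}_{r-1}$, with $Z_r=x(u)$ and $Z_{r-1}=x^-(u)$.

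An inner node of phase $r$ satisfies its $\mathrm{go}$-formula, because both its children have an edge to $d_{r+1}$ and it has none itself. A leaf has an edge to $f$. So $\Phi$ holds everywhere. Since every infinite path leaves the main colors, $\Box\Phi$ holds in the root.

Finally, a path from the root to $f$ runs through a complete play, and this play meets every target. Hence the root satisfies $\neg\langle\mathrm{miss}_j\triangleright f\rangle$ for all $j$. ∎

### 3.3 The AG AX fragment

Satisfiability of $\mathcal B_2(\{\mathsf{AG},\mathsf{AX}\})$ is EXP-hard [Lüc15, Section 3.5]. The counter game of width $m$ is expressed with $m$ propositions by

$$\bigwedge_i\neg p_i\land\mathsf{AG}\Big(\bigwedge_i(\mathsf{EX}p_i\to\mathsf{AX}p_i)\land\mathrm{inc}\big((p_i)_i,(\mathsf{AX}p_i)_i\big)\Big).$$

This formula holds on a cycle of length $2^m$, and all its models guide Eve.

For qbf games, we use a variant of Ladner's reduction [Lad77], in the depth-two form of [Lüc15, Section 3.2]. Take colors $c_{t,\beta}$ and $e_{t,\beta}$ for all positions, which requires $\log n+O(1)$ propositions. Put $c_t=c_{t,0}\lor c_{t,1}$. Let $\circ_t$ be $\land$ if $Q_t=\forall$, and $\lor$ otherwise. The formula is $c_{0,0}\land\mathsf{AG}\Psi$, where

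$$\Psi=\bigwedge_{t\in[n]}\big(c_{t-1}\to(\mathsf{EX}c_{t,0}\circ_t\mathsf{EX}c_{t,1})\big)\land\bigwedge_{t\in[n],\,\beta}(c_{t,\beta}\to\neg\mathsf{EF}e_{t,1-\beta})\land\Big(c_n\to\bigwedge_j\mathsf{EF}\bigvee_{(t,\beta)\in K_j}e_{t,\beta}\Big).$$

If Eve wins, color her strategy tree by the $c_{t,\beta}$, and connect the leaf of each play $\beta_1,\dots,\beta_n$ to sinks of colors $e_{1,\beta_1},\dots,e_{n,\beta_n}$. This is a model.

Conversely, in any model Eve can follow successors of the required colors. After the play $\beta_1,\dots,\beta_n$, no color $e_{t,1-\beta_t}$ is reachable. The last conjunct of $\Psi$ then shows that every target was met. So every model guides Eve.

Together with Lemma 2 and Theorem 3, this gives the following. Here and below, outputs of reductions are padded with conjuncts $\top$ where necessary.

**Corollary 6.** Let $T$ be a basic set of rate $\rho$.

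1. Satisfiability of $\mathcal B_2(T)$ is EXP-hard for formulas of length $n$ with $\log^{(2\rho-2)}n+O(1)$ propositions. It is PSPACE-hard with $\log^{(2\rho-1)}n+O(1)$ propositions.
2. For every $m\ge1$, $\mathcal B_2(T)$ contains two satisfiable formulas of length $O(m\operatorname{polylog}m)$ with the following properties. The first has $\log^{(2\rho-2)}m+O(1)$ propositions and only models of extent at least $2^m$. The second has $\log^{(2\rho-1)}m+O(1)$ propositions and only models of size at least $2^m$.

## 4 Trading propositions for depth

We replace propositions by formulas that detect attached gadgets, and we confine the temporal operators to the original worlds. This scheme follows [Hal95, RS18], and the guard used below for $\{\mathsf{AG},\mathsf{AX}\}$ is that of [RS18]. The saving of two logarithms per level comes from using chains as gadgets.

The *double* of a structure has the worlds $(w,r)$ for $r\in\{0,1\}$, and an edge $(w,r)\to(u,1-r)$ for each edge $w\to u$. With the inherited valuation, it is bisimilar to the original.

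Formulas $a,\hat p_1,\dots,\hat p_v$ form a *coding* of $p_1,\dots,p_v$ if the double of every structure can be extended by new worlds and edges, and given a new valuation, such that

- every new edge ends in a new world,
- $a$ holds exactly in the worlds $(w,r)$, and
- $\hat p_i$ holds in $(w,r)$ if and only if $p_i$ held in $w$.

Let $T$ be basic, and let $\varphi$ and a coding of its propositions be in $\mathcal B(T)$. Write $\varphi$ with existential operators only. Put $\lambda=\mathsf{EG}a$ if $T=\{\mathsf{AU}\}$, and $\lambda=a$ otherwise. Obtain $\varphi'$ by replacing each $p_i$ with $\hat p_i$ and conjoining $\lambda$ to every argument of every temporal operator of $\varphi$. Define the guard

$$\gamma=\begin{cases}\mathsf{AG}(a\leftrightarrow\mathsf{EX}a)&\text{if }T=\{\mathsf{AG},\mathsf{AX}\},\\ \mathsf{AG}(\mathsf{EF}a\to\mathsf{EG}a)&\text{if }T=\{\mathsf{AG},\mathsf{AF}\},\\ \top&\text{otherwise,}\end{cases}$$

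except that $\gamma=\top$ whenever $\varphi$ is propositional. Let $\varphi^\downarrow=\lambda\land\gamma\land\varphi'$.

**Lemma 7.** If $\varphi$ is satisfiable, then so is $\varphi^\downarrow$. Every model of $\varphi^\downarrow$ yields a model of $\varphi$ of no greater size and extent.

*Proof.* Let $\mathcal M$ be a model of $\lambda\land\gamma$. Let $\mathcal M_\lambda$ be the substructure induced by its $\lambda$-worlds, with a loop added to each world without successors. Make $p_i$ true where $\hat p_i$ holds in $\mathcal M$. We claim that a $\lambda$-world satisfies a subformula $\psi$ of $\varphi$ in $\mathcal M_\lambda$ if and only if it satisfies $\psi'$ in $\mathcal M$.

This is clear for propositional $\varphi$. Otherwise, by the choice of $\lambda$ and $\gamma$, loops are added only if $T=\{\mathsf{AR}\}$, and loops do not affect $\mathsf{EU}$. For $\mathsf{EX}$, $\mathsf{EG}$, $\mathsf{EU}$ and $\mathsf{ER}$, the added conjuncts say exactly that the finite or infinite witnessing path consists of $\lambda$-worlds. For $\mathsf{EF}$, they say so only about its last world, but $\gamma$ then implies it for the whole path. The claim follows by induction.

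For the second statement, take the reachable part of $\mathcal M_\lambda$. For the first, extend the double of a model of $\varphi$ as in the definition of a coding. The result $\mathcal M$ satisfies $\lambda\land\gamma$, and $\mathcal M_\lambda$ is bisimilar to the given model. ∎

**Theorem 8.** Let $T$ be a basic set of rate $\rho$, let $k\ge0$, and let $\varphi\in\mathcal B_k(T)$ have $v$ propositions. There is a coding for which $\varphi^\downarrow$ is in $\mathcal B_{k+1}(T)$, has at most $\log^{(\rho)}v+3$ propositions, has length $O(|\varphi|\log^2v)$, and is computable in polynomial time.

*Proof.* For $T=\{\mathsf{AG},\mathsf{AX}\}$, take colors $a,g_1,\dots,g_v$ and put $\hat p_i=\mathsf{EX}g_i$. Give $(w,r)$ the color $a$, and an edge to a sink of color $g_i$ whenever $w\models p_i$.

For strong $T$, take $v$ chains and two further colors $a_0,a_1$. These are $2\log v+3$ colors in total. Put

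$$a=a_0\lor a_1,\qquad \hat p_i=\bigvee_{r\in\{0,1\}}\big(a_r\land\langle a_r\lor S_i\triangleright s\rangle\big).$$

Give $(w,r)$ the color $a_r$, and an edge to chain $i$ whenever $w\models p_i$. No two consecutive worlds have color $a_r$. So (P3) applies, and $\hat p_i$ holds in $(w,r)$ exactly when this world has an edge to chain $i$.

In both cases, $\lambda$ and the $\hat p_i$ have depth at most one and length $O(\log^2v)$. The guard has depth at most two and is trivial for $k=0$. ∎

The additive constant does not accumulate under iteration. For integers $x\ge1$ and $\kappa\ge6$,

$$\log^{(\rho)}(x+\kappa)+3\le\log^{(\rho)}x+\log(\kappa+1)+3\le\log^{(\rho)}x+\kappa.\tag{1}$$

A last step reduces a constant number of propositions to one.

**Lemma 9.** For every basic $T$ and every $v$, there is a coding of $p_1,\dots,p_v$ in $\mathcal B(T)$ that uses a single proposition $p$.

*Proof.* Number the assignments to $p_1,\dots,p_v$ by $1,\dots,q$. Let $\pi_j$ be $p$ for even $j$ and $\neg p$ for odd $j$. Add a path $t_q\to\dots\to t_0$ that ends in the sink $t_0$, where $t_j\models\pi_j$. Let $(w,r)\models\pi_r$, and add the edge $(w,r)\to t_j$, where $j$ is the number of the assignment in $w$.

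If $T\ne\{\mathsf{AU}\}$, put $\mathrm{low}_0=\mathsf{AG}p$ and $\mathrm{low}_j=\mathsf{AG}(\pi_j\lor\mathrm{low}_{j-1})$. If $T=\{\mathsf{AU}\}$, put $\mathrm{low}_0=\mathsf{EG}p$ and $\mathrm{low}_j=\mathsf A[\pi_j\,\mathsf U\,\mathrm{low}_{j-1}]$.

By induction, $\mathrm{low}_j$ holds exactly in $t_0,\dots,t_j$. For $j=0$, an infinite path from any other world either alternates between $p$ and $\neg p$ forever or passes through $t_1$. For $j>0$, the formula clearly holds in $t_0,\dots,t_j$. It fails in $t_i$ for $i>j$ because of $t_{j+1}$. It fails in $(w,r)$ because of any infinite path inside the double.

Let $a=\neg\mathrm{low}_q$. Define $\theta_j=\mathsf{EX}\,\mathrm{low}_j$ if $T=\{\mathsf{AG},\mathsf{AX}\}$, and otherwise

$$\theta_j=\langle a\land p\triangleright\mathrm{low}_j\rangle\lor\langle a\land\neg p\triangleright\mathrm{low}_j\rangle.$$

By (P3), both versions hold in $(w,r)$ exactly when the assignment in $w$ has number at most $j$. Let $\hat p_i$ be the disjunction of $\theta_j\land\neg\theta_{j-1}$ over the assignments $j$ that make $p_i$ true. ∎

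## 5 Upper bounds

Fix a hard set $T$ of rate $\rho$, a depth $k\ge2$ and $v\ge1$ propositions. Put

$$h=\rho k,\qquad N=\exp_{h-1}(v+2).$$

If $T$ is strong, we work in full CTL, written with $\mathsf{EX}$, $\mathsf{EU}$ and $\mathsf{EG}$. This rewriting preserves depth. Otherwise we use $\mathsf{EX}$ and $\mathsf{EF}$.

The *$j$-type* of a world is the set of formulas of depth at most $j$ in this language that hold in it. Let $\tau_j$ be the number of $j$-types. Up to equivalence, there are at most $2^{\tau_j}$ formulas of depth at most $j$.

**Lemma 10.** $4\tau_j\le\exp_{\rho j+1}(v+2)$ for all $j\ge0$.

*Proof.* We have $\tau_0=2^v$. For $\rho=1$, the $(j+1)$-type of a world is determined by its $j$-type, the $j$-types of its successors, and the $j$-types reachable from it. Hence $4\tau_{j+1}\le4\tau_j4^{\tau_j}\le\exp_1(4\tau_j)$.

For $\rho=2$, it is determined by the $j$-type and the truth values of at most $3\cdot4^{\tau_j}$ formulas $\mathsf{EX}\alpha$, $\mathsf{EG}\alpha$ and $\mathsf E[\alpha\,\mathsf U\,\beta]$. Hence $4\tau_{j+1}\le4\tau_j2^{3\cdot4^{\tau_j}}\le\exp_2(4\tau_j)$. ∎

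Counting $k$-types alone would give a size bound of height $h+1$. The next two theorems lower this by one exponential for size and by two for extent.

### 5.1 Strong fragments

The proof combines two standard devices. We record the types visited so far, as in generalized reachability games [FH10]. We then take a quotient and serve eventualities in cyclic order, in the spirit of [EH85].

**Theorem 11.** If $T$ is strong, every satisfiable $\varphi\in\mathcal B_k(T)$ with $v$ propositions has a model of size at most $2^{2N}$ and extent at most $N^3$.

*Proof.* Take a finite model with root $w_0$, and write $\mathrm{tp}(w)$ for the $(k-1)$-type of $w$. After passing to a bisimilar finite product, we may assume that each world carries a set $H(w)$ of types with

$$H(w_0)=\emptyset,\qquad H(u)=H(w)\cup\{\mathrm{tp}(w)\}\ \text{ for every edge }w\to u.\tag{2}$$

Thus $H(w)$ is the set of types that precede $w$ on any path from the root. Let an auxiliary proposition $o$ hold in $w$ if and only if $\mathrm{tp}(w)\in H(w)$. The *profile* of $w$ is $[w]=(\mathrm{tp}(w),H(w),e)$, where $e$ is the truth value of $\mathsf{EG}o$ in $w$. For $\alpha,\beta$ of depth less than $k$, we have:

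- **(A)** $w_0\models\mathsf E[\alpha\,\mathsf U\,\beta]$ if and only if some profile $(t,H,e)$ occurs in which $t$ contains $\beta$ and all members of $H$ contain $\alpha$.
- **(B)** $w_0\models\mathsf{EG}\alpha$ if and only if some profile $(t,H,1)$ occurs in which all members of $H$ contain $\alpha$.

For (B), note that $H$ eventually becomes constant on every infinite path, and that it stays constant exactly as long as $o$ holds.

Let $X$ be the set of occurring profiles. Write $x\to y$ if an edge leads from a world of profile $x$ to one of profile $y$. Let $\mathrm{dist}(x)$ be the distance from $[w_0]$ in this graph. Let $\Sigma$ consist of $o$, $\mathsf{EG}o$ and all formulas of depth less than $k$ over the original propositions. The truth of $\psi\in\Sigma$ depends only on the profile, so we may write $x\models\psi$.

*Tasks.* Enumerate the formulas $\mathsf{EG}\alpha$ and $\mathsf E[\alpha\,\mathsf U\,\beta]$ of $\Sigma$, with arguments taken up to equivalence, as *tasks* $1,\dots,g$.

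- The task $\mathsf{EG}\alpha$ is *open* where $\alpha\land\neg\mathsf{EG}\alpha$ holds. The *rank* of such a world is the length of its longest path of $\alpha$-worlds. This is finite because the model is finite.
- The task $\mathsf E[\alpha\,\mathsf U\,\beta]$ is *open* where it holds and $\beta$ does not. The *rank* is then the length of a shortest witnessing path.

The rank of a profile for an open task is the least rank of its worlds.

*The new structure.* Its worlds are the pairs $(x,i)$ with $x\in X$ and a counter $i\in\mathbb Z_{g+1}$. The valuation is given by $x$, and the root is $([w_0],0)$. The edges are as follows.

- For each $x\to y$, the world $(x,0)$ has an edge to $(y,0)$ if $\mathrm{dist}(y)>\mathrm{dist}(x)$, and to $(y,1)$ otherwise.
- For $i\ne0$, choose a representative $w$ of $x$, of least rank if task $i$ is open in $x$. Each successor $u$ of $w$ gives an edge from $(x,i)$. It leads to $([u],i)$ if task $i$ is open in both $x$ and $[u]$ and has smaller rank in $[u]$. Otherwise it leads to $([u],i+1)$.

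Distances cannot increase forever and ranks cannot decrease forever. So on every infinite path, the counter takes every value infinitely often. We use two further properties:

- **(a)** Every edge $(x,i)\to(y,j)$ satisfies $x\to y$.
- **(b)** For every $(x,i)$, there is a world of profile $x$ all of whose successor profiles occur among the successors of $(x,i)$.

*Claim: for $\psi\in\Sigma$, we have $(x,i)\models\psi$ if and only if $x\models\psi$.*

We use induction on $\psi$. Propositions and connectives are immediate, and $\mathsf{EX}$ follows from (a) and (b).

Let $\psi=\mathsf{EG}\alpha$ be task $j$. If $x\models\psi$, then (b) yields an infinite path of profiles satisfying $\psi$, and hence $\alpha$. Conversely, suppose that $(x,i)$ starts an infinite path of $\alpha$-worlds, but $x\not\models\psi$. By (a), task $j$ is open along the whole path. When the counter is $j$, the next profile belongs to a successor of a least-rank representative, so it has smaller rank. The counter therefore stays at $j$ forever, which is impossible.

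Let $\psi=\mathsf E[\alpha\,\mathsf U\,\beta]$ be task $j$. If $(x,i)\models\psi$, then applying (a) backwards along a witnessing path gives $x\models\psi$. Conversely, let $x\models\psi$. While task $j$ is open, $\alpha$ holds, and (b) lets us move to another profile satisfying $\psi$. When the counter is $j$, we follow the first edge of a shortest witnessing path from the representative. If $\beta$ were never reached, the counter would again stay at $j$ forever. This proves the claim.

*The root.* Every $(x,0)$ is reachable from the root along a shortest path of profiles. By the claim and (a), the second components of the profiles satisfy (2) in the new structure, and $(x,i)$ has profile $x$ there. So the reachable part of the new structure has the same profiles as the old model.

By (A) and (B), the two roots agree on all $\mathsf{EU}$- and $\mathsf{EG}$-formulas of depth $k$. Only $w_0$ has the profile $[w_0]$, since only $H(w_0)$ is empty. Hence the two roots have the same successor profiles and also agree on $\mathsf{EX}$-formulas. The new root thus satisfies $\varphi$.

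*Size and extent.* Put $\tau=\tau_{k-1}$. Lemma 10 gives $\tau\le N/4$ and

$$g+1\le2+2^{\tau_{k-2}}+4^{\tau_{k-2}}\le2^{4\tau_{k-2}}\le N.$$

Each value of $H$ therefore occurs in at most $2\tau(g+1)\le N^2$ worlds. There are at most $2^\tau$ values of $H$ in total, and at most $\tau+1$ on one path. Both bounds follow. ∎

### 5.2 The AG AX fragment

**Theorem 12.** If $T=\{\mathsf{AG},\mathsf{AX}\}$, every satisfiable $\varphi\in\mathcal B_k(T)$ with $v$ propositions has a model of size at most $2^{2N}$ and extent at most $N^3$.

*Proof.* Take a model with root $w_0$. Now let $\mathrm{tp}(w)$ be the $(k-2)$-type of $w$, and put $\tau=\tau_{k-2}\le N/4$. Let $Y(w)$ be the set of $(k-2)$-types reachable from $w$. The profile of $w$ is $[w]=(\mathrm{tp}(w),Y(w))$. Write $w\rightsquigarrow u$ if $w$ has a successor of profile $[u]$. This implies $Y(u)\subseteq Y(w)$.

The new structure consists of copies of old worlds, in three groups.

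- The *root* is a copy of $w_0$.
- For each $(k-1)$-type reachable from $w_0$ in at least one step, take a shortest sequence $u_1\rightsquigarrow\dots\rightsquigarrow u_l$ such that $u_1$ is a successor of $w_0$ and $u_l$ has this type. Attach fresh copies of these worlds to the root as a path, called a *branch*.
- For each occurring profile $x=(t,Y)$ and each $y\in Y$, choose a world $w_{x,y}$ of profile $x$ whose distance to type $y$ is least. Copies of these worlds form the *core*.

In addition, each copy of a world $w$, except the root, gets edges to all core copies of worlds $u$ with $w\rightsquigarrow u$.

By induction, each copy agrees with its original on formulas of depth less than $k$. For $\mathsf{EX}\alpha$, the originals of its successors have exactly the $(k-2)$-types of the successors of its original.

For $\mathsf{EF}\alpha$, one direction holds because $Y$ never grows along an edge. For the other, let $y\in Y(w)$ and $y\ne\mathrm{tp}(w)$. Some successor $u$ of $w$ is closer to type $y$ than $w$ is. Every non-root copy of $w$ has an edge to the copy of $w_{[u],y}$, and $w_{[u],y}$ is at least as close as $u$. Repeating this step reaches a copy of a world of type $y$. If $w_0\models\mathsf{EF}\alpha\land\neg\alpha$, the root first moves to a copy of a successor of $w_0$ satisfying $\mathsf{EF}\alpha$. Such a copy exists because every $(k-1)$-type of a successor has a branch with $l=1$.

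The two roots thus have the same $(k-1)$-type, the same $(k-1)$-types among their successors, and the same reachable $(k-1)$-types. So they agree on $\varphi$.

By minimality, the worlds $u_2,\dots,u_l$ of a branch have distinct profiles. As $Y$ takes at most $\tau$ values on a path, $l\le\tau^2+1$. Each value of $Y$ occurs in at most $\tau^2$ core worlds. Hence a path visits at most $2+\tau^2+\tau^3\le N^3$ worlds. Since $\tau_{k-1}\le2^N/4$, the size is at most $1+\tau_{k-1}(\tau^2+1)+\tau^22^\tau\le2^{2N}$. ∎

### 5.3 Algorithms

A bound on size limits nondeterministic time. The next lemma shows that a bound on extent limits space.

**Lemma 13.** There is an algorithm that, given a CTL formula $\varphi$ and a number $D$, runs in space polynomial in $|\varphi|+D$. It rejects if $\varphi$ is unsatisfiable, and accepts if $\varphi$ has a finite model of extent at most $D$.

*Proof.* Rewrite $\varphi$ with $\mathsf{EX}$, $\mathsf{EU}$ and $\mathsf{EG}$, sharing repeated subformulas. The set $\Gamma$ of subformulas has size $O(|\varphi|)$. The *label* of a world is the set of members of $\Gamma$ true in it.

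For a set $U$ of worlds and $w\in U$, let $\mathrm{out}(w)$ be the union of the labels of the successors of $w$ outside $U$. The labels in $U$ can be computed bottom-up, in polynomial time, from these sets and the substructure on $U$. For instance, $\mathsf{EG}\alpha$ holds in $w$ if and only if $w$ starts a path of $\alpha$-worlds in $U$ that is infinite or ends in some $u$ with $\mathsf{EG}\alpha\in\mathrm{out}(u)$.

The alternating procedure $\mathrm{check}(L,j)$ rejects if $j=0$. Otherwise it proceeds as follows.

1. Guess a graph $U$ with a valuation and at most $D+1$ worlds. For each world, guess at most $|\Gamma|$ labels of outside successors, and at least one if the world has no successor in $U$.
2. Compute the labels in $U$, and reject unless $L$ is among them.
3. Universally choose a guessed outside label $L'$ and call $\mathrm{check}(L',j-1)$. Accept if there is none.

The algorithm guesses a label $L\ni\varphi$ and calls $\mathrm{check}(L,D+1)$. This takes alternating time polynomial in $|\varphi|+D$.

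If $\mathrm{check}(L,j)$ accepts, then $L$ is the label of a world in some structure. This follows by induction on $j$, attaching disjoint structures for the outside labels.

Conversely, in a finite model of extent at most $D$, every strongly connected component has at most $D+1$ worlds, and every path meets at most $D+1$ components. The procedure accepts by choosing as $U$ the component of the current world. For each $w\in U$, it keeps enough outside successors to preserve $\mathrm{out}(w)$ and seriality. ∎

**Corollary 14.** Let $T$ be hard, $k\ge2$ and $h=\rho k$, and put $L_j=\exp_j(v+3)$. Satisfiability of formulas in $\mathcal B_k(T)$ with length $n$ and $v$ propositions is decidable in each of the following bounds, with constants independent of $k$ and $v$:

1. deterministic time $2^{O(L_h^2)}n^{O(1)}$,
2. nondeterministic time $2^{O(L_{h-1})}n^{O(1)}$,
3. space $2^{O(L_{h-2})}n^{O(1)}$.

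*Proof.* By Theorems 11 and 12, it suffices to consider structures with at most $2^{2N}\le L_h$ worlds. Model checking all of them gives (1), and guessing one gives (2). Lemma 13 with $D=N^3$ gives (3). ∎

## 6 Summary and conclusion

Among the satisfiable formulas of $\mathcal B_k(T)$ with at most $v$ propositions, let $\sigma_T(k,v)$ be the largest minimal model size and $\epsilon_T(k,v)$ the largest minimal extent.

**Theorem 15 (Models).** There is a constant $\kappa$ such that the following holds for every hard $T$ and every $k\ge2$, with $h=\rho k$.

1. For every $m\ge1$, some satisfiable formula of $\mathcal B_k(T)$ with at most $\log^{(h-1)}m+\kappa$ propositions has only models of size at least $2^m$. Another, with at most $\log^{(h-2)}m+\kappa$ propositions, has only models of extent at least $2^m$. For fixed $k$, both have length $O(m\operatorname{polylog}m)$.
2. For all $v>\kappa$,
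$$\exp_h(v-\kappa)\le\sigma_T(k,v)\le\exp_h(v+3),$$
$$\exp_{h-1}(v-\kappa)\le\epsilon_T(k,v)\le\big(\exp_{h-1}(v+2)\big)^3.$$

*Proof.* Choose a basic subset of $T$ of the same rate. For the first statement, apply Theorem 8 to the formulas of Corollary 6 a total of $k-2$ times, using Lemma 7 and inequality (1). The lower bounds in the second statement follow with $m=\exp_{h-1}(v-\kappa)$ and $m=\exp_{h-2}(v-\kappa)$. The upper bounds are Theorems 11 and 12. ∎

Let $\mathrm{SAT}(T,k,v)$ be satisfiability for those formulas of $\mathcal B_k(T)$ that have at most $v(n)$ propositions, where $n$ is their length.

Call a function $v$ *below level $j$* if $\exp_j(v(n)+3)\le n^{o(1)}$. For $j\ge2$, this holds whenever $\log^{(j)}n-v(n)\to\infty$, because $\exp_j(x)^2\le\exp_j(x+1)$. For strong $T$, all three levels in the next theorem are at least two.

**Theorem 16 (Fixed depth).** There is a constant $\kappa$ such that the following holds for every hard $T$ and every fixed $k\ge2$, with $h=\rho k$.

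1. $\mathrm{SAT}(T,k,\log^{(h-2)}n+\kappa)$ is EXP-complete. If $v$ is below level $h-2$, then $\mathrm{SAT}(T,k,v)$ is not EXP-hard, unless $\mathrm{EXP}\subseteq\mathrm{SPACE}(2^{n^{o(1)}})$.
2. $\mathrm{SAT}(T,k,\log^{(h-1)}n+\kappa)$ is PSPACE-hard. If $v$ is below level $h-1$, then $\mathrm{SAT}(T,k,v)$ is not PSPACE-hard, unless $\mathrm{PSPACE}\subseteq\mathrm{NTIME}(2^{n^{o(1)}})$.
3. $\mathrm{SAT}(T,k,\log^{(h)}n+\kappa)$ is NP-hard. If $v$ is below level $h$, then $\mathrm{SAT}(T,k,v)$ is not NP-hard, unless $\mathrm{NP}\subseteq\mathrm{TIME}(2^{n^{o(1)}})$.

Moreover, $\mathrm{SAT}(T,2,2\log n)$ is PSPACE-complete for $T=\{\mathsf{AG},\mathsf{AX}\}$ and EXP-complete for strong $T$.

*Proof.* Again choose a basic subset of the same rate. For EXP- and PSPACE-hardness, apply Theorem 8 to the instances of Corollary 6 a total of $k-2$ times. For NP-hardness, apply it $k$ times to propositional formulas. Inequality (1) bounds the number of propositions.

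Below the stated levels, Corollary 14 gives algorithms within the three subexponential bounds, and these bounds are preserved under polynomial-time reductions. For the last statement, $\{\mathsf{AG},\mathsf{AX}\}$ has $h=2$, so Corollary 14 gives space $2^{O(v)}n^{O(1)}$. ∎

**Theorem 17 (One proposition).** Let $T$ be a hard set of rate $\rho$. For formulas of $\mathcal B(T)$ with one proposition and length $n$, satisfiability is

1. in P if the depth is at most $(\log^*n-5)/\rho$, and
2. EXP-complete if depth up to $(\log^*n)/\rho+\kappa$ is allowed, for a suitable constant $\kappa$.

*Proof.* For depth at most two, the model size is bounded by a constant. For larger depth $k$ with $h=\rho k\le\log^*n-5$, we have $L_h=\exp_{h+2}(1)$ and $n>\exp_{h+4}(1)$. So $L_h\le\log\log n$, and Corollary 14 gives polynomial time.

For hardness, start with a depth-two formula of length $n$ over a basic subset of the same rate. Apply Theorem 8 a total of $\lceil(\log^*n)/\rho\rceil$ times. By inequality (1), at most seven propositions remain. The first step multiplies the length by $O(\log^2n)$, and each later step by $O((\log\log n)^2)$. The whole computation is therefore polynomial. Finally, apply Lemma 7 with the fixed coding of seven propositions from Lemma 9. This adds only a constant to the depth. ∎

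| | $T$ strong | $T=\{\mathsf{AG},\mathsf{AX}\}$ |
|---|---|---|
| Propositions for EXP-hardness | $\log^{(2k-2)}n$ | $\log^{(k-2)}n$ |
| Propositions for PSPACE-hardness | $\log^{(2k-1)}n$ | $\log^{(k-1)}n$ |
| Propositions for NP-hardness | $\log^{(2k)}n$ | $\log^{(k)}n$ |
| Tower height of model size | $2k$ | $k$ |
| Tower height of model extent | $2k-1$ | $k-1$ |
| Critical depth for one proposition | $\frac12\log^*n$ | $\log^*n$ |

*Figure 1: The bounds of Theorems 15–17, for $k\ge2$ and with additive constants omitted.*

### Conclusion

For the strong fragments, Lück's depth-two EXP-hardness theorem survives a doubly logarithmic reduction in the number of propositions. The optimality of the fixed-depth hardness thresholds rests on the assumptions stated in Theorem 16. The model bounds are unconditional, and so is the threshold of Theorem 17, since $\mathrm P\ne\mathrm{EXP}$.

Operator sets that are not hard are not classified here. The set $\{\mathsf{AF}\}$ seems the most interesting of them. It can express the registers of Theorem 3, but our construction needs $\mathsf{AG}$ or $\mathsf{AU}$ to impose the local conditions on all branches. We leave open how many propositions this fragment needs for PSPACE-hardness at depth two.

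## References

[ALM12] A. Achilleos, M. Lampis and V. Mitsou. *Parameterized modal satisfiability.* Algorithmica 64 (2012). arXiv:0912.4941.

[CES86] E. M. Clarke, E. A. Emerson and A. P. Sistla. *Automatic verification of finite-state concurrent systems using temporal logic specifications.* ACM Trans. Program. Lang. Syst. 8 (1986).

[CKS81] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. *Alternation.* J. ACM 28 (1981).

[DS02] S. Demri and Ph. Schnoebelen. *The complexity of propositional linear temporal logics in simple cases.* Inform. and Comput. 174 (2002).

[EH85] E. A. Emerson and J. Y. Halpern. *Decision procedures and expressiveness in the temporal logic of branching time.* J. Comput. System Sci. 30 (1985).

[FG04] M. Frick and M. Grohe. *The complexity of first-order and monadic second-order logic revisited.* Ann. Pure Appl. Logic 130 (2004).

[FH10] N. Fijalkow and F. Horn. *The surprising complexity of generalized reachability games.* arXiv:1010.2420 (2010).

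[FL79] M. J. Fischer and R. E. Ladner. *Propositional dynamic logic of regular programs.* J. Comput. System Sci. 18 (1979).

[Hal95] J. Y. Halpern. *The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic.* Artificial Intelligence 75 (1995).

[Lad77] R. E. Ladner. *The computational complexity of provability in systems of modal propositional logic.* SIAM J. Comput. 6 (1977).

[Lüc15] M. Lück. *Quirky quantifiers: Optimal models and complexity of computation tree logic.* arXiv:1510.08786 (2015).

[RS18] M. Rybakov and D. Shkatov. *Complexity and expressivity of branching- and alternating-time temporal logics with finitely many variables.* ICTAC 2018, LNCS 11187, 396–414. arXiv:1810.09142.

[SM73] L. J. Stockmeyer and A. R. Meyer. *Word problems requiring exponential time.* STOC 1973.
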